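\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{\bf Hidden Symmetry and Sharp Guarantees for\\ Variational Inference in Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference (VI) is known to recover the mean of many symmetric targets. The posteriors of hierarchical models are in general not symmetric, even approximately. We show that a large class of them have a hidden symmetry which serves the same purpose. For regular sequences of conditionally Gaussian targets, full-rank Gaussian VI converges to a \emph{factorized} approximation of a low-dimensional, even-symmetric target. This has three consequences. First, for a class of $f$-divergences containing both Kullback--Leibler (KL) divergences, VI asymptotically recovers the whole posterior mean, however many latent variables there are. Second, it misses the variance of the hyperparameters by an amount that we compute. In linear mixed models with sparse data, the non-centered parameterization and the reverse KL capture at most half of this variance. Third, the deficit can be read off by reflecting draws from the approximation. We then solve the reverse KL problem for a funnel prior with arbitrary linear Gaussian observations, in every regime where the data identify the scale. One quadratic equation gives the variational variance, and we find a necessary and sufficient condition for recovery of the mean. With $n$ balanced groups, every partial non-centering fails once the signal-to-noise ratio falls below $n^{-1/3}$, while marginalization succeeds down to $n^{-1/2}$.
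\end{abstract}

\section{Introduction}

Variational inference (VI) replaces a posterior $p$ by the closest member $q$ of a tractable family, often the Gaussians \citep{Kucukelbir}. A poor approximation can still get some statistics of $p$ right, and a recent line of work explains this by symmetry. Under suitable shape conditions, even symmetry of $p$ makes the variational mean exact, and elliptical symmetry makes the correlations exact \citep{MS,MRS}.

Hierarchical models are a main motivation for this theory. \citet{MRS} obtain guarantees for the latent variables $\theta$ when their law given the hyperparameters $\tau$ is elliptical, with a constant shape and a center that is linear in $\tau$. Several hierarchical priors have this structure, but conditioning on data generally destroys it, and the guarantees say nothing about $\tau$. Their experiments and discussion leave three questions open. Why does VI find the mean of $\tau$ in the funnel of \citet{Neal}, although that coordinate has no symmetry? When should one center, non-center or marginalize the latent variables? Can asymmetry be turned into a check on the approximation?

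We answer these questions for models in which $\theta$ is Gaussian given $\tau$ and the data. The mechanism is as follows. Many latent variables register a small change in $\tau$ through a linear statistic, which responds to their mean, and a quadratic statistic $\xi$, which responds to their covariance. A Gaussian $q$ can follow the first but not the second, because its conditional covariance is constant. Thus a full-rank approximation is in effect factorized between $\tau$ and $\xi$. Under the target, $(\tau,\xi)$ is asymptotically Gaussian and hence even-symmetric. No reflection of the original variables produces this symmetry, but it is enough to fix the mean.

Theorem~\ref{thm:main} makes this precise for a broad class of $f$-divergences, and Corollary~\ref{cor:check} gives the check. Theorem~\ref{thm:mixed} treats linear mixed models with sparse data. If $H$ is the Fisher information for $\tau$, then the $\alpha$-divergence returns the precision $H+(1-\alpha)V$, where the matrix $V$ is explicit and depends on the parameterization. Non-centering removes the funnel from the prior, yet it always gives $V\succeq H$. Theorem~\ref{thm:funnel} treats one scale parameter and the reverse KL under the sole assumption $H\to\infty$. There the variational variance $S$ of $\tau$ asymptotically solves
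\[
(H+V)S+US^2=1,
\]
where $U$ measures the curvature of the conditional mean. The whole posterior mean is recovered if and only if $U=o(H^2)$.

These results are asymptotic and concern global minimizers. They do not cover Poisson or Bernoulli likelihoods, for which the conditional posterior is not Gaussian.

\textbf{Related work.}
The closest work on symmetry is that of \citet{MRS}, whose even-symmetry theorem we use in the limit (Lemma~\ref{lem:even}). \citet{Zellinger} treat mass-covering divergences, and \citet{Marks} and \citet{Berthet} treat general groups. In these papers a statistic is recovered because the target has an exact invariance that determines it.

The closest asymptotic results concern mean-field VI under the reverse KL \citep{Titterington,WangBlei}. In particular, \citet{HanYang} and \citet{ZhangYang} show, for i.i.d.\ latent variable models, that the approximation is centered at the maximum likelihood estimator and that its precision is inflated by the missing information. \citet{Katsevich} analyze full-rank Gaussian VI when the entire posterior is nearly Gaussian. \citet{Goplerud} give sharp results on the uncertainty lost by factorizing the effects in mixed models. We compare these guarantees with ours in Section~\ref{sec:related}.

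Partial non-centering comes from the sampling literature \citep{Papa}. \citet{TanNott} brought it to VI, and \citet{Gorinova} proposed learning its weights from the variational objective. \citet{Tan} and \citet{ChenTan} use richer transformations of the latent variables. Our proofs borrow the idea of a limit experiment from \citet{LeCam} and a method for bounding likelihood ratios from \citet{IH}.

\section{Preliminaries}

All limits are taken along a sequence of targets whose index we suppress. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The density of $\cN(0,S)$ is $\phi_S$, and $\phi=\phi_I$. Positive constants $c,C$ do not depend on the index and may change from line to line. For positive-definite matrices, $A\sim B$ means that all eigenvalues of $A^{-1}B$ tend to one.

\subsection{Objective functions for VI}

Our variational family $\mathcal Q$ consists of all nondegenerate Gaussians.

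\begin{definition}[Admissible divergence]
The divergence $D_f(p\|q)=\int f(p/q)\,q$ is admissible if $f$ is differentiable and strictly convex on $(0,\infty)$, $f(1)=0$, and $f(u)\le C(1+(u-1)\log u)$.
\end{definition}

Examples are the Jensen--Shannon divergence, the smoothed total variation of \citet{MRS}, and the $\alpha$-divergences with $\alpha\in[0,1]$. The latter have $f(u)=(u^\alpha-1)/(\alpha(\alpha-1))$, with $\alpha=0$ standing for $\KL(q\|p)$ and $\alpha=1$ for $\KL(p\|q)$. Some growth condition is needed: for $\alpha\notin[0,1]$, every Gaussian is at infinite divergence from the funnel.

After subtracting a multiple of $u-1$, we may assume $f'(1)=0$, so that $f\ge0$. Taylor's formula then gives the standard representation
\begin{equation}\label{eq:hockey}
D_f(p\|q)=\int_0^\infty\Big[\min(1,t)-\int\min(p,tq)\Big]\,df'(t).
\end{equation}
We call $q\in\mathcal Q$ \emph{optimal} if $D_f(p\|q)\le\inf_{q'\in\mathcal Q}D_f(p\|q')+o(1)$. We measure the error in its mean by
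\[
\err(q)=\sup_{\lambda}\frac{|\E_q\lambda-\E_p\lambda|}{(\Var_p\lambda)^{1/2}},
\]
where $\lambda$ ranges over all nonzero linear functions of the variables in which VI is run. Both $\err$ and the variational problem are invariant under affine changes of variables.

\subsection{Hierarchical targets and their parameterizations}

\begin{definition}[Conditionally Gaussian target, funnel information]
A target is conditionally Gaussian if $p(\tau,z)=\pi(\tau)\,\cN(z;m(\tau),\Lambda(\tau)^{-1})$. Here $\tau\in\R^k$ with $k$ fixed, and $z$ has any dimension. Its funnel information is the $k\times k$ matrix
\[
V_{ij}=\tfrac12\tr\big(\Lambda^{-1}\partial_i\Lambda\,\Lambda^{-1}\partial_j\Lambda\big).
\]
\end{definition}

Our main example is the posterior of the linear mixed model
\begin{equation}\label{eq:model}
\theta_0\sim\cN(0,I),\qquad \theta_j\mid\tau\sim\cN(0,e^{2\tau_j}I_{n_j})\quad(1\le j\le k),\qquad y\mid\theta\sim\cN\Big(\sum_{j=0}^kX_j\theta_j,\,I\Big),
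\end{equation}
with a fixed nondegenerate Gaussian prior on $\tau$. Known scatter matrices for the effects and the noise can be absorbed into the design $X=[X_0,\dots,X_k]$. The data are drawn from \eqref{eq:model} at a fixed true value of $\tau$. Rescaling the $X_j$, we take this value to be $0$, and we always evaluate $V$ there.

For $w\in[0,1]^k$, the \emph{partially non-centered} variables are $z_0=\theta_0$ and $z_j=e^{-w_j\tau_j}\theta_j$. The centered parameterization has all $w_j=0$, and the non-centered one has all $w_j=1$. Let $P_j$ project onto block $j$, and put
\[
P_v=\sum_{j=1}^kv_jP_j,\qquad G=X^\top X,\qquad\Lambda_0=I+G,\qquad K=G\Lambda_0^{-1}.
\]
With $w\tau$ denoting the entrywise product, the posterior of $(\tau,z)$ is conditionally Gaussian with
\begin{equation}\label{eq:conditional}
\Lambda(\tau)=e^{P_{w\tau}}\big(e^{-2P_\tau}+G\big)e^{P_{w\tau}},\qquad m(\tau)=\Lambda(\tau)^{-1}e^{P_{w\tau}}X^\top y.
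\end{equation}
The Fisher information of the marginal likelihood $p(y\mid\tau)$ at the truth is $H_{ij}=2\tr(P_iKP_jK)$.

\subsection{Regularity conditions on $p$}

\begin{definition}[Regular sequence]\label{def:regular}
A sequence of targets is regular if an invertible affine change of variables $(\tau,z)\mapsto(h,x)$, with $h\in\R^k$ a function of $\tau$ alone, brings it to the form $\pi(h)\,\cN(x;r(h),L(h)^{-1})$ and the following hold. There are symmetric matrices $A_1,\dots,A_k$, with $A(h)=\sum_jh_jA_j$, and a fixed matrix $W$ such that:
\begin{enumerate}
\item[(R1)] $\|A_j\|\to0$ and $\frac12\tr(A_iA_j)\to W_{ij}$;
\item[(R2)] for each $h$, $\pi(h)\to\phi(h)$, $|r(h)|\to0$ and $\|L(h)-I-A(h)\|_F\to0$;
\item[(R3)] for some $c_0>0$, $\pi(h)\le Ce^{-4c_0|h|}$ and
$|\log\pi(h)|+|r(h)|+\|L(h)-I\|_F+\|L(h)^{-1}\|\le Ce^{c_0|h|}$.
\end{enumerate}
\end{definition}

In words, the hyperparameters are asymptotically normal, $m$ and $\Lambda$ are nearly linear on the scale of their posterior, and the change in $\Lambda$ is spread over many directions. The linear part of $m$ is unrestricted, since the change of variables removes it. The matrix $W$ is the funnel information in units of the posterior precision of $\tau$.

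\begin{remark}[Closeness of Gaussians]\label{rem:gauss}
Let $\rho(p,q)=\int\sqrt{pq}$. If $\Sigma$ has eigenvalues $\sigma_i$, then
\begin{equation}\label{eq:affinity}
\rho\big(\cN(b,\Sigma),\cN(0,I)\big)=e^{-b^\top(I+\Sigma)^{-1}b/4}\prod_i\Big(1-\frac{(\sigma_i-1)^2}{(\sigma_i+1)^2}\Big)^{1/4}.
\end{equation}
Hence a positive lower bound on $\rho$ bounds $|b|$, $\|\Sigma-I\|_F$ and $\|\Sigma^{-1}\|$, whatever the dimension. Likewise, the total variation distance tends to zero if and only if $|b|+\|\Sigma-I\|_F\to0$.
\end{remark}

\section{Theoretical Guarantees}

Section~\ref{sec:limit} identifies a symmetric limit problem, and Section~\ref{sec:hidden} transfers its solution to the original one. Section~\ref{sec:mixed} applies the result to mixed models. Section~\ref{sec:funnel} goes beyond regular sequences and finds where recovery of the mean breaks down.

\subsection{Reduction to a symmetric limit}\label{sec:limit}

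Fix a regular sequence and an admissible divergence. Define the statistic $\xi\in\R^k$ by
\[
\xi_j=-\tfrac12\big(x^\top A_jx-\tr A_j\big).
\]
Let $P$ be the law of $(h,\xi)$ under which $h\sim\cN(0,I)$ and $\xi\mid h\sim\cN(Wh,W)$. For $\eta$ in the range of $W$, put
\[
Q_{\nu,\eta,S}=\cN(\nu,S)\otimes\cN(\eta,W),\qquad d_f(S)=D_f(P\|Q_{0,0,S}).
\]
These laws are nondegenerate Gaussians on $\R^k\times\operatorname{range}W$, so all admissible divergences between them are finite. The ratio $dP/dQ_{0,0,S}$ is
\[
u_S(h,\xi)=\frac{\phi(h)}{\phi_S(h)}\exp\big(h\cdot\xi-\tfrac12h^\top Wh\big).
\]
We write a general member of $\mathcal Q$ as $q=\cN(h;\nu,S)\,\cN(x;a+Bh,\Sigma)$. The first lemma shows that $q$ cannot couple $h$ and $\xi$.

\begin{lemma}[Full-rank approximations factorize]\label{lem:limit}
Under $p$, the pair $(h,\xi)$ converges in law to $P$. Suppose the parameters $|\nu|$, $\|S\|$, $\|S^{-1}\|$, $|a|$, $\|B\|$ and $\|\Sigma-I\|_F$ of $q$ are bounded. Then along a subsequence, $(h,\xi)$ converges under $q$ to some $Q_{\nu,\eta,S}$.
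\end{lemma}

\begin{proof}
Let $x=b+\Sigma^{1/2}g$ with $g$ standard normal and $|b|$, $\|\Sigma-I\|_F$ bounded. For $v\in\R^k$ and $A=A(v)$,
\[
v\cdot\xi=-\tfrac12\tr\big(A(\Sigma-I)\big)-\tfrac12b^\top Ab-b^\top A\Sigma^{1/2}g-\tfrac12\big(g^\top\Sigma^{1/2}A\Sigma^{1/2}g-\tr A\Sigma\big).
\]
The two middle terms vanish in probability because $\|A\|\to0$. The last is a sum of independent centered $\chi^2_1$ variables whose weights tend to zero uniformly. Its variance $\frac12\tr(A\Sigma A\Sigma)$ tends to $v^\top Wv$, because $\|A(\Sigma-I)\|_F\le\|A\|\,\|\Sigma-I\|_F\to0$. By Lindeberg's theorem it converges to $\cN(0,v^\top Wv)$. The first term is linear in $v$, does not involve $b$, and is at most $C\|A(v)\|_F$ in size. Along a subsequence it converges to $v\cdot\eta$, with $\eta$ orthogonal to the kernel of $W$. Hence $\xi$ converges to $\cN(\eta,W)$.

Apply this conditionally on $h$. Under $q$ we have $b=a+Bh$, and $\eta$ does not depend on $h$. Under $p$ we have $b=r(h)$ and $\Sigma=L(h)^{-1}$, with $\|\Sigma-I+A(h)\|_F\to0$, so $\eta=Wh$. In both cases the density of $h$ converges pointwise (along a subsequence for $q$), and Scheff\'e's lemma finishes the proof.
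\end{proof}

\begin{lemma}[The limiting objective is attained]\label{lem:upper}
Fix $S$ and let $q_S=\cN(h;0,S)\,\cN(x;0,I)$. Then $p/q_S-u_S(h,\xi)\to0$ in $q_S$-probability, and $D_f(p\|q_S)\to d_f(S)$.
\end{lemma}

\begin{proof}
Fix $h$. By (R2) and Remark~\ref{rem:gauss}, $p(x\mid h)$ is within $o(1)$ of $\cN(0,(I+A(h))^{-1})$ in total variation. The log-ratio of the latter density to $\phi(x)$ is
\[
-\tfrac12x^\top A(h)x+\tfrac12\log\det(I+A(h))=h\cdot\xi-\tfrac12h^\top Wh+o(1).
\]
This proves the first claim. By the proof of Lemma~\ref{lem:limit}, the law of $u=p/q_S$ under $q_S$ therefore converges to that of $u_S$ under $Q_{0,0,S}$.

It remains to show that $f(u)$ is uniformly integrable. Write $r=r(h)$ and let $\lambda_i$ be the eigenvalues of $L=L(h)$. The two KL divergences between $p(x\mid h)$ and $\phi(x)$ are
\[
\tfrac12r^\top Lr+\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\qquad\text{and}\qquad\tfrac12|r|^2+\tfrac12\sum_i(\lambda_i^{-1}-1+\log\lambda_i).
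\]
Each tends to $\frac12h^\top Wh$, which is its counterpart in the limit problem. Each is at most $Ce^{3c_0|h|}$, since the two sums add up to $\sum_i(\lambda_i-1)^2/\lambda_i$. By the chain rule, (R3) and dominated convergence, $\E_{q_S}(u-1)\log u=\KL(p\|q_S)+\KL(q_S\|p)$ converges to its counterpart as well. Nonnegative variables that converge in law, together with their finite means, are uniformly integrable. So $(u-1)\log u$ is uniformly integrable, and by admissibility so is $f(u)$.
\end{proof}

The next lemma is the Gaussian case of \citet[Theorem 1]{MRS}. We give a short proof that needs no differentiation under the integral.

\begin{lemma}[Even symmetry in the limit]\label{lem:even}
If $(\nu,\eta)\ne0$, then $D_f(P\|Q_{\nu,\eta,S})>d_f(S)$.
\end{lemma}

\begin{proof}
Let $p_0,q_0$ be the densities of $P$ and $Q_{0,0,S}$ on their common support, and let $b=(\nu,\eta)$. Then
\[
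\int\min\big(p_0,\,tq_0(\cdot-b)\big)=\int_0^\infty\operatorname{vol}\Big(\{p_0>s\}\cap\big(b+\{tq_0>s\}\big)\Big)\,ds.
\]
Translating one of two origin-symmetric convex sets cannot increase their overlap \citep{Anderson}. On the open set of pairs $(t,s)$ for which $s$ is just below both $p_0(0)$ and $tq_0(0)$, the two ellipsoids are nonempty and so small that the translation separates them. The measure $df'$ charges every interval, so the claim follows from \eqref{eq:hockey}.
\end{proof}

\subsection{Guarantees from hidden symmetry}\label{sec:hidden}

\begin{theorem}[Recovery of the mean, and the exact covariance error]\label{thm:main}
Let $p$ be a regular sequence, let $D_f$ be admissible, and let $q$ be optimal. Then $\err(q)\to0$. Moreover, with $S=\Cov_q(h)$,
\[
\|\Cov_p(h,x)-I\|\to0,\qquad\|\Cov_q(h,x)-\diag(S,I)\|_F\to0.
\]
The matrices $S$ and $S^{-1}$ are bounded, and every limit point of $S$ minimizes $d_f$. For the $\alpha$-divergence with $\alpha\in[0,1]$,
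\[
S\to\big(I+(1-\alpha)W\big)^{-1}.
\]
\end{theorem}

\begin{proof}
By (R1)--(R3) and dominated convergence, the first two moments of $h$ under $p$ converge to those of $\phi$, while $\E_p|r(h)|^2\to0$ and $\E_p\|L(h)^{-1}-I\|\to0$. Hence $|\E_p(h,x)|\to0$ and $\|\Cov_p(h,x)-I\|\to0$. It suffices to prove the claims about $q$ along a further subsequence of any given subsequence.

\emph{Step 1: the parameters of $q$ are bounded.} By Lemma~\ref{lem:upper} and \eqref{eq:hockey},
\begin{equation}\label{eq:limsup}
\limsup D_f(p\|q)\le\inf d_f<\int_0^\infty\min(1,t)\,df'(t).
\end{equation}
We have $\int\min(p,tq)\le\sqrt t\,\rho(p,q)$. If $\rho(p,q)\to0$ along a subsequence, then \eqref{eq:hockey} and Fatou's lemma contradict \eqref{eq:limsup}. So for some $\delta>0$,
\[
\delta\le\rho(p,q)=\int\sqrt{\pi(h)q(h)}\,\rho_h\,dh,
\]
where $\rho_h\le1$ is the affinity of the two conditionals at $h$. Since $\pi\to\phi$ in $L^1$, Remark~\ref{rem:gauss} bounds $\nu$, $S$ and $S^{-1}$. Thus $\sqrt{\pi(h)q(h)}\le Ce^{-2c_0|h|}$, and this function has integral at least $\delta/2$ over $\{\rho_h\ge\delta/2\}$. That set therefore meets a fixed ball in a set $E$ of volume at least $c$.

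For $h\in E$, whiten by $L(h)^{1/2}$ and apply Remark~\ref{rem:gauss} and (R3). This gives $\|\Sigma-I\|_F\le C$ and $|a+Bh|\le C$. In particular $E$ lies in a slab of width $C/\|B\|$. Hence $\|B\|$ is bounded, and then so is $|a|$.

\emph{Step 2: the limit is symmetry-matching.} By Lemma~\ref{lem:limit}, we may assume that $(h,\xi)$ converges under $q$ to $Q=Q_{\nu,\eta,S}$, where $\nu$ and $S$ now denote limits. The ratio $u=dP/dQ$ is the exponential of a quadratic, so it extends to a positive continuous function on $\R^{2k}$. Let $u^\varepsilon$ be $u$ clipped to $[\varepsilon,1/\varepsilon]$, and let $\mathcal B(s,t)=f(s)-f(t)-f'(t)(s-t)\ge0$. Then
\[
\E_q\mathcal B(p/q,u^\varepsilon)=D_f(p\|q)-\E_q\big[f(u^\varepsilon)-u^\varepsilon f'(u^\varepsilon)\big]-\E_pf'(u^\varepsilon).
\]
The last two integrands are bounded continuous functions of $(h,\xi)$. Subtracting the same identity for $(P,Q)$ gives
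\begin{equation}\label{eq:bregman}
0\le\E_q\mathcal B(p/q,u^\varepsilon)=D_f(p\|q)-D_f(P\|Q)+\E_Q\mathcal B(u,u^\varepsilon)+o(1).
\end{equation}
Since $\mathcal B(u,u^\varepsilon)\le f(u)1\{u\ne u^\varepsilon\}$, its expectation vanishes as $\varepsilon\to0$. With Lemma~\ref{lem:even} and \eqref{eq:limsup}, we obtain
\[
\liminf D_f(p\|q)\ge D_f(P\|Q)\ge d_f(S)\ge\inf d_f\ge\limsup D_f(p\|q).
\]
Equality holds throughout. Hence $(\nu,\eta)=0$, the matrix $S$ minimizes $d_f$, and we may take $u=u_S$.

\emph{Step 3: the remaining coordinates.} Now \eqref{eq:bregman} says that $\lim\E_q\mathcal B(p/q,u^\varepsilon)$ tends to zero with $\varepsilon$. By strict convexity, $\mathcal B(s,t)$ is bounded away from zero when $|s-t|$ is and $t$ lies in a compact subset of $(0,\infty)$. As $u_S$ is tight in $(0,\infty)$ under $q$, it follows that
\begin{equation}\label{eq:ratio}
p/q-u_S(h,\xi)\to0\quad\text{in $q$-probability.}
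\end{equation}
Both $p/q$ and its limit in law have mean one, so $p/q$ is uniformly integrable. Hence $\int|p-u_Sq|\to0$ over the set $\{\varepsilon\le u_S\le1/\varepsilon\}$. By Lemma~\ref{lem:upper} the same holds with $q_S$ in place of $q$, and so $\int|q-q_S|\to0$ over that set. Its complement has arbitrarily small limiting mass under both laws when $\varepsilon$ is small. Thus $q-q_S\to0$ in total variation. By Remark~\ref{rem:gauss}, $|\E_q(h,x)|\to0$ and the covariance of $q$ is as claimed. In particular $\err(q)\to0$.

\emph{Step 4: $\alpha$-divergences.} Let $S_\alpha=(I+(1-\alpha)W)^{-1}$. For $0<\alpha<1$, integrating out $\xi$ gives
\[
\int u_S^\alpha\,dQ_{0,0,S}=\int\phi^\alpha\phi_S^{1-\alpha}e^{-\alpha(1-\alpha)h^\top Wh/2}\,dh=(\det S_\alpha)^{\alpha/2}\int\phi_{S_\alpha}^\alpha\phi_S^{1-\alpha}\,dh.
\]
By H\"older's inequality, this is maximal only at $S=S_\alpha$. For $\alpha=0$ and $\alpha=1$, $d_f(S)$ differs by a constant from $\KL(\phi_S\|\phi_{S_\alpha})$ and $\KL(\phi\|\phi_S)$ respectively.
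\end{proof}

Thus the conditional covariance of the latent variables is recovered, scale included. The error in the joint precision matrix is confined to the hyperparameter block. The next corollary shows that this error is what the reflection statistic of \citet[Section 4]{MRS} measures, when it is computed from $q$ instead of from reference draws.

\begin{corollary}[A reflection check]\label{cor:check}
In Theorem~\ref{thm:main}, draw $\zeta=(h,x)$ from $q$, let $\zeta'=2\E_q\zeta-\zeta$, and put $T=\frac12[\log p(\zeta)-\log p(\zeta')]$. If $\Cov_q(h)\to S$, then $(h,T)$ converges in law to $(h,(h^\top Wh)^{1/2}Z)$, where $h\sim\cN(0,S)$ and $Z\sim\cN(0,1)$ are independent. For $k=1$ and the reverse KL, $T$ converges in law to
\[
\big(1-\lim\Var_q\tau/\Var_p\tau\big)^{1/2}Z_1Z_2,
\]
where $Z_1,Z_2$ are independent standard normals.
\end{corollary}

\begin{proof}
The point $\zeta'$ also has law $q$, and $q(\zeta')=q(\zeta)$. Since $|\E_q\zeta|\to0$, the reflection sends $(h,\xi)$ to $(-h,\xi)$ up to a term that vanishes in probability. Applying \eqref{eq:ratio} at $\zeta$ and $\zeta'$ shows that $T-h\cdot\xi\to0$ in probability, and $(h,\xi)$ converges to $Q_{0,0,S}$. For the reverse KL, $SW=1-S$.
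\end{proof}

Computing $T$ requires only the unnormalized density. For $k=1$, the median of $|T|$ therefore gives a consistent correction to the variational variance.

\begin{remark}[The symmetry is hidden]\label{rem:hidden}
If $W\ne0$, then $p$ stays at a positive total variation distance from all even-symmetric densities. Otherwise, along a subsequence, $p$ would be asymptotically invariant under reflection about some point $b$. Every unit linear function of $(h,x)$ converges under $p$ to $\cN(0,1)$, and the direction of $b$ shows that $|b|\to0$. In the limit the reflection sends $(h,\xi)$ to $(-h,\xi)$. This map does not preserve $P$, because $\E_Ph\xi^\top=W$.
\end{remark}

\subsection{Guarantees for mixed models}\label{sec:mixed}

The posterior of \eqref{eq:model} is random, and we handle this as follows. The appendix names finitely many tight sequences of random variables, and we let $\Gamma$ be the sum of their absolute values. All lemmas and proofs below refer to an arbitrary sequence of data sets along which $\Gamma$ is bounded, and constants may depend on the bound. Since $\Gamma$ is tight, the resulting limits hold in probability.

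The following form of the Bernstein--von Mises theorem is proved in Appendix~\ref{app:marginal}.

\begin{lemma}[Marginal posterior of the scales]\label{lem:marginal}
Suppose $N=\tr H\to\infty$ and $H\succeq cNI$. There is $\hat\tau=O(N^{-1/2})$ such that the posterior density of $h=H^{1/2}(\tau-\hat\tau)$ satisfies, for all $h$,
\[
\pi(h)\le Ce^{-c|h|},\qquad|\log\pi(h)-\log\phi(h)|\le o(1)(1+|h|^3)e^{C|h|/\sqrt N}.
\]
\end{lemma}

\begin{theorem}[Centered and non-centered parameterizations]\label{thm:mixed}
In \eqref{eq:model}, suppose that $n=n_1+\dots+n_k\to\infty$, that $\|X_j\|\le C$ for $1\le j\le k$, and that $H\succeq cnI$. Fix $w\in[0,1]^k$ and let $q$ be optimal for an admissible divergence. Then $\err(q)\to0$ in probability. For the $\alpha$-divergence with $\alpha\in[0,1]$, in probability,
\[
\Cov_p(\tau)\sim H^{-1},\qquad\Cov_q(\tau)\sim\big(H+(1-\alpha)V\big)^{-1}.
\]
The two standard parameterizations have
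\begin{align*}
\text{centered:}&\qquad V=H+\diag\big(2n_j-4\tr P_jK\big),\\
\text{non-centered:}&\qquad v^\top Vv=v^\top Hv+\tfrac12\big\|\Lambda_0^{-1/2}(P_vG-GP_v)\Lambda_0^{-1/2}\big\|_F^2.
\end{align*}
In particular, non-centered VI asymptotically captures at most the fraction $1/(2-\alpha)$ of the posterior variance of every linear function of $\tau$. Equality holds if $X_i^\top X_j=0$ for all $i\ne j$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:regular} shows that $H^{-1/2}VH^{-1/2}$ is bounded, and that the posterior is regular along any subsequence on which this matrix has a limit $W$. The first claims follow from Theorem~\ref{thm:main}.

In the centered case, the derivative of \eqref{eq:conditional} at $0$ in the direction $v$ is $\dot\Lambda=-2P_v$. Since $\Lambda_0^{-1}=I-K$,
\[
v^\top Vv=2\tr\big(P_v(I-K)P_v(I-K)\big)=2\tr P_v^2-4\tr(P_v^2K)+v^\top Hv.
\]
In the non-centered case, $\dot\Lambda=P_vG+GP_v$. Let $Y=\Lambda_0^{-1/2}P_vG\Lambda_0^{-1/2}$. Then
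\[
v^\top Vv=\tfrac12\|Y+Y^\top\|_F^2=2\tr Y^2+\tfrac12\|Y-Y^\top\|_F^2,
\]
and $2\tr Y^2=2\tr(P_vKP_vK)=v^\top Hv$. If the blocks of $X$ are orthogonal, $P_v$ commutes with $G$.
\end{proof}

The hypotheses describe many groups with bounded information per group, and they allow nested and crossed designs. In this regime non-centering is the usual advice. Yet under the reverse KL, a nominal central $95\%$ interval for $\tau_j$ then contains at most about $83\%$ of the posterior mass. The theorem also gives a rule for choosing. Call $\tr P_jK$ the effective degrees of freedom of block $j$. If this is at least $n_j/2$ for every block, then centering retains at least as much variance as non-centering.

\subsection{Guarantees for the funnel with data}\label{sec:funnel}

We now take the elliptical funnel $\theta\mid\tau\sim\cN(0,e^{2\tau}M)$ as a prior and observe it through any linear map with Gaussian noise. Diagonalizing $M^{-1}$ and the data precision by congruence gives \eqref{eq:model} with $k=1$, no block $\theta_0$, and $G=\diag(s_1,\dots,s_n)$. The signal-to-noise ratios $s_i\ge0$ are arbitrary. Put $\kappa_i=s_i/(1+s_i)$, and write $(X^\top y)_i=\sqrt{s_i(1+s_i)}\,g_i$ with independent standard normal $g_i$.

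Each coordinate may have its own weight $w_i\in[0,1]$, and the weights may depend on the data. We scale the variables as $z_i=\sqrt{1+s_i}\,e^{-w_i\tau}\theta_i$. Given $\tau=t$, they are independent $\cN(\mu_i(t),e^{-\psi_i(t)})$ under the posterior, where
\[
\psi_i(t)=2w_it+\log\big(\kappa_i+(1-\kappa_i)e^{-2t}\big),\qquad\mu_i(t)=\sqrt{s_i}\,g_i\,e^{w_it-\psi_i(t)}.
\]
The problem is governed by $H$, $V=\frac12|\psi'(0)|^2$ and $U=|\mu''(0)|^2$. Explicitly,
\begin{equation}\label{eq:HVU}
\begin{gathered}
H=2\sum_i\kappa_i^2,\qquad V=2\sum_i(w_i+\kappa_i-1)^2,\\
U=\sum_is_ig_i^2\big[(2-2\kappa_i-w_i)^2-4\kappa_i(1-\kappa_i)\big]^2.
\end{gathered}
\end{equation}

\begin{theorem}[Solution in every regime]\label{thm:funnel}
Suppose only that $H\to\infty$. Let $q$ minimize $\KL(q\|p)$ over $\mathcal Q$, and let $S_*$ be the positive root of
\[
(H+V)S_*+US_*^2=1.
\]
Then the following hold, with all limits in probability.
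\begin{enumerate}
\item[(i)] $H\Var_p\tau\to1$, $\ \sqrt H(\E_q\tau-\E_p\tau)\to0$ and $\Var_q\tau/S_*\to1$.
\item[(ii)] $\KL(q\|p)=-\frac12\log(HS_*)-\frac14US_*^2+o(1)$.
\item[(iii)] $\err(q)\to0$ if and only if $U/H^2\to0$.
\end{enumerate}
\end{theorem}

So the mean of $\tau$ is always recovered, even when the optimal divergence tends to infinity. The difficulty is that $V$ and $U$ can be arbitrarily larger than $H$. We must rule out that VI lowers its objective by moving to a distant value of $\tau$ where the geometry is milder. We first eliminate the latent variables.

\begin{lemma}[Profile objective]\label{lem:profile}
Among $q\in\mathcal Q$ with $\tau\sim\cN(\nu,S)$, the minimum of $\KL(q\|p)$ is $F(\nu,S)=\KL(\cN(\nu,S)\|\pi)+\Pi(\nu,S)$. Here $\Pi=J+R$, with expectations over $t\sim\cN(\nu,S)$ in
\[
J=\tfrac12\sum_i\big(\log\E e^{\psi_i}-\E\psi_i\big),\qquad R=\tfrac12\min_{a,b}\sum_i\E\big[e^{\psi_i}(\mu_i-a_i-b_it)^2\big].
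\]
If $S'\le S$, then $\Pi(\nu,S)\ge\sqrt{S'/S}\,\Pi(\nu,S')$.
\end{lemma}

\begin{proof}
By the chain rule, $\Pi$ is the minimum over $(a,b,\Sigma)$ of the expectation of
\[
\KL\big(\cN(a+bt,\Sigma)\,\|\,p(z\mid t)\big)=\tfrac12\Big[\tr\Lambda\Sigma-n-\log\det\Lambda\Sigma+\sum_ie^{\psi_i}(\mu_i-a_i-b_it)^2\Big],
\]
where $\Lambda=\diag(e^{\psi_i(t)})$. The best $\Sigma$ is $(\E\Lambda)^{-1}$, which gives the formula. The integrand is nonnegative and $\phi_S\ge\sqrt{S'/S}\,\phi_{S'}$, which gives the inequality.
\end{proof}

The next lemma is proved in Appendix~\ref{app:penalty}. Its second part says that the geometry cannot improve faster than exponentially in $\nu$.

\begin{lemma}[Size of the penalty]\label{lem:penalty}
Let $\Delta(S)=(H+V)S+US^2$.
\begin{enumerate}
\item[(a)] If $H(\nu^2+S)$ is bounded, then $\Pi(\nu,S)=\frac12VS+\frac14US^2+o(1)\Delta(S)$.
\item[(b)] For large $H$, all $\nu\in\R$ and all $S\le1/H$, we have $\Delta(S)\le Ce^{C|\nu|}(1+\Pi(\nu,S))$.
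\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:funnel}]
Put $\sigma=S/S_*$. Note that $S_*\le1/H$, and that $\Delta(S)\ge\sigma$ when $\sigma\ge1$. For $S_*\le S\le1/H$, Lemma~\ref{lem:penalty}(b) gives $\sigma\le Ce^{C|\nu|}(1+\Pi)$. For $S>1/H$, apply it at $1/H$ and use the inequality in Lemma~\ref{lem:profile} to get $\sigma\le Ce^{C|\nu|}(HS)^{3/2}(1+\Pi)$. As $\log(1+\Pi)\le\Pi$, we have for all $(\nu,S)$
\[
\Pi(\nu,S)\ge\log^+\sigma-\tfrac32\log^+(HS)-C|\nu|-C.
\]
By Lemma~\ref{lem:marginal}, the posterior density of $\tau$ is at most $C\sqrt He^{-c\sqrt H|\tau|}$. Hence
\[
\KL(\cN(\nu,S)\|\pi)\ge-\tfrac12\log(HS)+c\sqrt H\big(|\nu|+\sqrt S\big)-C.
\]
Adding the two bounds gives, for large $H$,
\begin{equation}\label{eq:coercive}
F(\nu,S)+\tfrac12\log(HS_*)\ge\tfrac12|\log\sigma|+c\sqrt H\big(|\nu|+\sqrt S\big)-C.
\end{equation}
In particular the continuous function $F$ attains its minimum.

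Now suppose that $\sqrt H\nu$ and $\log\sigma$ are bounded. Lemma~\ref{lem:marginal} gives
\begin{equation}\label{eq:marginalKL}
\KL(\cN(\nu,S)\|\pi)=\tfrac12H(\nu-\hat\tau)^2+\tfrac12\big(HS-1-\log(HS)\big)+o(1).
\end{equation}
Add Lemma~\ref{lem:penalty}(a) and use $\Delta(S_*)=1$ to obtain
\[
F(\nu,S)+\tfrac12\log(HS_*)+\tfrac14US_*^2=\tfrac12H(\nu-\hat\tau)^2+\tfrac12(\sigma-1-\log\sigma)+\tfrac14US_*^2(\sigma-1)^2+o(1).
\]
At $(\hat\tau,S_*)$ the right side is $o(1)$. By \eqref{eq:coercive}, a minimizer therefore has $\sqrt H\nu$ and $\log\sigma$ bounded, and the expansion applies to it too. The three terms on the right are nonnegative, so they tend to zero. Lemma~\ref{lem:marginal} also gives $\sqrt H(\E_p\tau-\hat\tau)\to0$ and $H\Var_p\tau\to1$. This proves (i) and (ii). Part (iii) is proved in Appendix~\ref{app:mean}.
\end{proof}

Because the weights are arbitrary, the theorem also determines what can be gained by learning them, as \citet{Gorinova} do.

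\begin{corollary}[When reparameterization can replace marginalization]\label{cor:learn}
Suppose $H\to\infty$. Then the optimal reverse KL for the marginalized target $\pi(\tau)$ tends to zero in probability. For the joint target:
\begin{enumerate}
\item[(i)] If $\sum_i\kappa_i=o(H^2)$, then $\inf_{w,q}\KL(q\|p)\to0$ in probability, and $w_i=1-\kappa_i$ suffices.
\item[(ii)] If $\sum_i\kappa_i\ge cH^2$, then for every choice of weights, the minimizer has $\KL(q\|p)$ and $\err(q)$ bounded away from zero with probability tending to one.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:marginalKL}, whose derivation needs only that $H(\nu^2+S)$ be bounded. For $w_i=1-\kappa_i$, we have $V=0$ and $U=\sum_i\kappa_i(1-\kappa_i)(1-5\kappa_i)^2g_i^2$, so $\E U\le16\sum_i\kappa_i$. In case (i) this gives $HS_*\to1$, and Theorem~\ref{thm:funnel}(ii) applies.

If $\kappa_i\le1/16$, the bracket in \eqref{eq:HVU} is at least $1-8\kappa_i\ge1/2$ for every $w_i\in[0,1]$. So $4U\ge\sum_{\kappa_i\le1/16}\kappa_ig_i^2$. This sum has mean at least $\sum_i\kappa_i-8H$ and variance at most $H$. In case (ii), therefore, $U\ge c'H^2$ with probability tending to one, and $HS_*$ is bounded away from one. Since $US_*^2\le1-HS_*$, Theorem~\ref{thm:funnel}(ii) gives $\KL(q\|p)\ge\frac14(1-HS_*)-o(1)$. The lower bound on $\err(q)$ is \eqref{eq:errlower} below.
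\end{proof}

\subsection{Related guarantees}\label{sec:related}

The partial-symmetry theorem of \citet[Theorem 3]{MRS} is exact at every sample size and allows elliptical conditionals that are not Gaussian, so our results do not contain it. On the other hand, we allow the center and shape of the conditional to vary as they do in a posterior, we need no chain rule for the divergence, and we reach the hyperparameters. By Remark~\ref{rem:hidden}, Theorem~\ref{thm:main} cannot be obtained by treating $p$ as a small perturbation of an even-symmetric target. For the same reason it lies outside the nearly Gaussian regime of \citet{Katsevich}.

For the block-factorized family $q(\tau)q(z)$, \citet[Remark 1]{ZhangYang} find that the variational precision is the observed information plus the missing information. For a conditionally Gaussian target, the missing information is $V+(Dm)^\top\Lambda\,Dm$. Our result at $\alpha=0$ shows that a full covariance matrix removes the second term and none of the first. The dependence on $\alpha$ parallels the ordering of divergences that \citet{MPS} establish for factorized approximations of Gaussians. Corollary~\ref{cor:check} has the same aim as the linear response correction of \citet{Giordano}, but uses no derivatives.

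\section{Illustrative Examples}

\textbf{The funnel prior.} With no data and $\tau\sim\cN(0,1)$, the centered funnel has $\psi_i(t)=-2t$ and $\mu=0$. Lemma~\ref{lem:profile} gives $\Pi=nS$, which does not depend on $\nu$. So reverse KL returns the exact mean of every coordinate, and $\Var_q\tau=1/(1+2n)$. A Gaussian hyperprior on the common mean of $\theta$ adds only an independent Gaussian coordinate after a shear. This elementary calculation accounts for the outlier in the experiments of \citet{MRS}.

\textbf{Balanced groups.} Let all $s_i$ equal $s$, with $s\gg n^{-1/2}$ so that $H\to\infty$. Substituting in \eqref{eq:HVU} gives Table~\ref{tab:balanced}. In the middle regime, centering retains more variance than non-centering exactly when $s>1$. In the first regime, the posterior of $\tau$ is concentrated and asymptotically normal, but the conditional mean of $z$ bends too much for any Gaussian to follow.

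\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
{\bf Parameterization}&$n^{-1/2}\ll s\ll n^{-1/3}$&$n^{-1/3}\ll s\ll n$&$s\gg n$\\\hline
Centered&$s^2\ \ (\dagger)$&$s^2/(1+s^2)$&$1$\\
Non-centered&$2\sqrt{ns^3}\ \ (\dagger)$&$1/2$&$2\sqrt{n/s}\ \ (\dagger)$\\
Weights $w_i=1-\kappa_i$&$2\sqrt{ns^3}\ \ (\dagger)$&$1$&$1$\\
Marginalized&$1$&$1$&$1$\\\hline
\end{tabular}
\caption{\textit{Asymptotic value of $\Var_q\tau/\Var_p\tau$ under the reverse KL. The mean of $\tau$ is recovered in every cell. The whole mean is recovered except in the cells marked $(\dagger)$.}}
\label{tab:balanced}
\end{table}

\textbf{Gaussian process spectra.} Let $s_i=ni^{-a}$ with $a>1$, as in regression with polynomially decaying eigenvalues. Both $H$ and $\sum_i\kappa_i$ are of order $n^{1/a}$, so learned weights in the eigenbasis make VI asymptotically exact. Centered VI recovers the mean, but its variance ratio is of order $n^{1/a-1}$. For non-centered VI, $U/n$ converges in law to $\sum_ii^{-a}g_i^2$. It therefore recovers the whole mean, and half the variance of $\tau$, if and only if $a<2$.

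\section{Discussion}

For conditionally Gaussian targets, the two visible kinds of asymmetry have different effects. Variation of the conditional covariance, measured by $V$, shrinks the variance of the hyperparameters and leaves the mean intact. Curvature of the conditional mean, measured by $U$, is what spoils the mean in the funnel with data. Non-centering can reduce $V$, but never below $H$. Well-chosen weights remove $V$ in the one-scale model, but for weak enough data no weights in $[0,1]$ control $U$.

Several questions remain. With a non-Gaussian likelihood, each latent variable adds its own approximation gap, and the dependence of these gaps on $\tau$ can bias the mean. Outside the regular regime we have treated only one scale and the reverse KL. Finally, we have not studied whether stochastic optimization reaches the global minimizers described here.

\appendix
\section{Supporting Proofs}

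\subsection{The marginal posterior}\label{app:marginal}

We prove Lemma~\ref{lem:marginal}. Let $\Omega=I+XX^\top$, so that $e=\Omega^{-1/2}y$ is standard normal, and let $B_j=\Omega^{-1/2}X_jX_j^\top\Omega^{-1/2}$ for $1\le j\le k$. Then $B_j\succeq0$, $\sum_jB_j\preceq I$ and $H_{ij}=2\tr B_iB_j$. Put $u_j=\exp(2\tau_j)-1$ and $B=\sum_ju_jB_j$. We have $\|B\|\le|u|$, and the eigenvalues of $I+B$ lie between $\exp(-2|\tau|)$ and $\exp(2|\tau|)$. The log-likelihood ratio against $\tau=0$ is
\[
\ell(\tau)=-\tfrac12\log\det(I+B)+\tfrac12e^\top B(I+B)^{-1}e.
\]

\emph{Local expansion.} Expanding both terms to second order in $B$ gives
\[
\ell=\tfrac12(e^\top Be-\tr B)-\tfrac12(e^\top B^2e-\tr B^2)-\tfrac14\tr B^2+O\Big(\exp(2|\tau|)\,\|B\|\,\big(|Be|^2+\|B\|_F^2\big)\Big).
\]
The variables $(e^\top B_je-\tr B_j)/\sqrt N$, $(e^\top B_iB_je-\tr B_iB_j)/\sqrt N$ and $|B_je|^2/N$ are bounded in $L^1$, and we include them in $\Gamma$. Then $\hat\tau=H^{-1}\nabla\ell(0)=O(N^{-1/2})$. Since $\frac14\tr B^2=\frac18u^\top Hu$,
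\begin{equation}\label{eq:LAN}
\big|\ell(\tau)-\tau^\top H\hat\tau+\tfrac12\tau^\top H\tau\big|\le C\big(\sqrt N|\tau|^2+N|\tau|^3\big)\exp(C|\tau|).
\end{equation}

\emph{Global bound.} In this paragraph expectations are over the data and constants are deterministic. Let $\omega=|\tau|^2/(1+|\tau|^2)$. By \eqref{eq:affinity} and $|u|\ge c\min(|\tau|,1)$, for some $c_1>0$,
\[
\E\exp(\ell/2)\le\exp\Big(-\frac{\|B\|_F^2}{4(2+|u|)^2}\Big)\le\exp(-4c_1N\omega).
\]
Let $s=k+1$. If the data are drawn at parameter $\tau$, then $\partial_j\ell(\tau)$ is a centered Gaussian quadratic form of variance at most $N\exp(8|\tau|)$. The moments of such a form are bounded by constant multiples of the corresponding powers of its standard deviation. By the Cauchy--Schwarz inequality,
\[
\E\big[\exp(3\ell/4)(1+N^{-s/2}|\nabla\ell|^s)\big]\le C\exp(-2c_1N\omega+4s|\tau|).
\]
Put $\Phi=\frac34\ell+c_1N\omega-(4s+1)|\tau|$. Morrey's inequality states that $\sup|G_0|^s\le C\int(|G_0|^s+|\nabla G_0|^s)$ for locally Lipschitz $G_0$ on $\R^k$, since $s>k$. Apply it to $\exp(\Phi/s)$ in the variable $\sqrt N\tau$, and use $|\nabla\omega|\le2\sqrt\omega$:
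\[
\E\sup_\tau\exp\Phi\le CN^{k/2}\int(1+N\omega)^{s/2}\exp(-c_1N\omega-|\tau|)\,d\tau\le C.
\]
We include $\sup\exp\Phi$ in $\Gamma$. Then $\ell(\tau)\le C+C|\tau|-cN\omega$ for all $\tau$. Let $\pi_0$ be the Gaussian prior. As $N\omega+|\tau|^2\ge c\sqrt N|\tau|-C$, we get
\begin{equation}\label{eq:tail}
\exp(\ell(\tau))\,\pi_0(\tau)\le C\exp(-c\sqrt N|\tau|).
\end{equation}

\emph{Normalization.} Let $\tilde\pi(h)=\exp(\ell(\tau)-\frac12\hat\tau^\top H\hat\tau)\,\pi_0(\tau)/\pi_0(0)$ at $\tau=\hat\tau+H^{-1/2}h$. By \eqref{eq:LAN},
\[
\big|\log\tilde\pi(h)+\tfrac12|h|^2\big|\le CN^{-1/2}(1+|h|^3)\exp(C|h|/\sqrt N).
\]
By \eqref{eq:tail}, $\tilde\pi(h)\le C\exp(-c|h|)$. Dominated convergence shows that $\int\tilde\pi$ tends to the Gaussian normalizing constant, and the lemma follows.\qed

\subsection{Regularity of mixed models}\label{app:regular}

We verify Definition~\ref{def:regular} under the hypotheses of Theorem~\ref{thm:mixed}. Since $cn\le\tr H\le2n$, Lemma~\ref{lem:marginal} applies. Define
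\[
R_j=\Lambda_0^{1/2}P_j\Lambda_0^{-1/2},\qquad T_j=\Lambda_0^{-1/2}P_j\Lambda_0^{-1/2}\qquad(1\le j\le k).
\]
Both have rank $n_j$. We have $\|R_j\|^2\le\|\Lambda_0^{1/2}P_j\|^2=1+\|X_j\|^2\le C$, and also $T_j\succeq0$ and $\sum_jT_j\preceq I$. Put
\[
E(\tau)=I+\sum_j(e^{w_j\tau_j}-1)R_j,\qquad M(\tau)=I+\sum_j(e^{-2\tau_j}-1)T_j.
\]
Then $E(\tau)^{-1}=E(-\tau)$ and $M(\tau)\succeq e^{-2|\tau|}I$. So $E^{\pm1}$, $M^{\pm1}$ and their first two derivatives have norm at most $Ce^{C|\tau|}$.

Let $b=\Lambda_0^{1/2}m(0)$. By \eqref{eq:conditional}, the conditional precision and mean of $\Lambda_0^{1/2}z$ are
\[
\bar\Lambda=E^\top ME,\qquad\bar m=E^{-1}M^{-1}b=b+(E^{-1}-I)b-E^{-1}M^{-1}(M-I)b.
\]
As a function of the data, $m(0)\sim\cN(0,K)$ with $K\preceq I$. So $|P_jm(0)|^2/n$ is tight, and we include it in $\Gamma$. The vectors $R_jb=\Lambda_0^{1/2}P_jm(0)$ and $T_jb=\Lambda_0^{-1/2}P_jm(0)$ then have length at most $C\sqrt n$. Every term in a derivative of $\bar\Lambda$ contains a factor of rank at most $n$. Hence
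\[
|\partial_i\partial_j\bar m|+\|\partial_i\bar\Lambda\|_F+\|\partial_i\partial_j\bar\Lambda\|_F\le C\sqrt n\,e^{C|\tau|},\qquad\|\partial_i\bar\Lambda\|+\|\bar\Lambda^{-1}\|\le Ce^{C|\tau|}.
\]
Write $\hat\Lambda=\bar\Lambda(\hat\tau)$, so that $\|\hat\Lambda-I\|=O(n^{-1/2})$. Take $h=H^{1/2}(\tau-\hat\tau)$ and
\[
x=\hat\Lambda^{1/2}\big(\Lambda_0^{1/2}z-\bar m(\hat\tau)-D\bar m(\hat\tau)(\tau-\hat\tau)\big),\qquad A(h)=\hat\Lambda^{-1/2}D\bar\Lambda(\hat\tau)[H^{-1/2}h]\,\hat\Lambda^{-1/2}.
\]
Then $\|A_j\|=O(n^{-1/2})$, $\|A_j\|_F=O(1)$ and $\frac12\tr(A_iA_j)=(H^{-1/2}VH^{-1/2})_{ij}+o(1)$. Taylor's theorem gives
\[
|r(h)|+\|L(h)-I-A(h)\|_F\le Cn^{-1/2}|h|^2e^{C|h|/\sqrt n},\qquad\|L(h)^{-1}\|\le Ce^{C|h|/\sqrt n}.
\]
With Lemma~\ref{lem:marginal}, these bounds give (R1)--(R3) for large $n$, along any subsequence on which $H^{-1/2}VH^{-1/2}$ converges.\qed

\subsection{Size of the penalty}\label{app:penalty}

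We prove Lemma~\ref{lem:penalty}. Include in $\Gamma$ the variable $\sum_i\kappa_i^2g_i^2/H$, whose mean is $1/2$. No variable in $\Gamma$ involves the weights, so our bounds are uniform in them.

\emph{Derivatives.} Let $\kappa_i(t)=s_ie^{2t}/(1+s_ie^{2t})$, $v_i=\kappa_i(t)(1-\kappa_i(t))$ and $\beta_i=2-2\kappa_i(t)-w_i$. Direct differentiation gives
\begin{gather*}
\psi_i'=w_i-\beta_i,\qquad\psi_i''=-\beta_i'=4v_i,\qquad|\psi_i'|\le2,\qquad|\beta_i|\le2,\qquad|v_i'|\le2v_i,\\
\mu_i'=\beta_i\mu_i,\qquad\mu_i''=(\beta_i^2-4v_i)\mu_i,\qquad\mu_i'''=(\beta_i^3-12\beta_iv_i-4v_i')\mu_i.
\end{gather*}
In particular $|\psi_i(t)|\le2|t|$ and
\begin{equation}\label{eq:psi}
|\psi'(t)-\psi'(0)|\le C\sqrt H\,|t|e^{2|t|}.
\end{equation}
The entries of $\mu''$ can vanish, so we compare $\mu''$ with the vector whose entries are $(\beta_i^2+4v_i)\mu_i$. Let $\gamma(t)$ be its length. Each nonzero entry has logarithmic derivative at most $8$ in absolute value. It differs from $\mu_i''$ by $8v_i\mu_i$, and $|v_i\mu_i|\le e^{4|t|}\kappa_i|g_i|$. Therefore
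\begin{equation}\label{eq:gamma}
|\mu''(t)|\le\gamma(t)\le|\mu''(t)|+Ce^{4|t|}\sqrt H,\qquad|\mu'''(t)|\le8\gamma(t),\qquad\gamma(t)\le e^{8|t-t'|}\gamma(t').
\end{equation}

\emph{The term $J$.} The Gibbs variational inequality, tested on $\cN(\nu+d,S)$, and the convexity of $\psi_i$ give $\log\E e^{\psi_i}\ge\E\psi_i+d\,\E\psi_i'-d^2/(2S)$. Choosing $d=S\,\E\psi_i'$ and using \eqref{eq:psi}, we get
\begin{equation}\label{eq:Jlower}
2\sqrt{J/S}\ge|\E\psi'|\ge\sqrt{2V}-C\sqrt H\,\E\big[|t|e^{2|t|}\big].
\end{equation}
For an upper bound, let $Y=\psi(t)-\E\psi$ and $\chi=\exp(2|t-\nu|+2\sqrt S)$. Then $e^{|Y_i|}\le\chi$, and $\log\E e^{Y_i}\le\E(e^{Y_i}-1-Y_i)\le\frac12\E[\chi Y_i^2]$. So $J\le\frac14\E[\chi|Y|^2]$. With $t'$ an independent copy of $t$,
\[
Y=\psi'(0)(t-\nu)+\E_{t'}\int_{t'}^t\big(\psi'(u)-\psi'(0)\big)\,du.
\]
Suppose $\nu,S\to0$. In the norm $(\E[\chi|\cdot|^2])^{1/2}$, the first term has size $(1+o(1))\sqrt{2VS}$, and by \eqref{eq:psi} the second has size $o(\sqrt{HS})$. Together with \eqref{eq:Jlower}, this gives
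\begin{equation}\label{eq:Jlocal}
J=\tfrac12VS+o(1)(H+V)S.
\end{equation}

\emph{The term $R$.} Write $t=\nu+\sqrt SZ$. By \eqref{eq:gamma}, $\mu(t)$ is the sum of an affine function of $t$, the term $\frac12S\mu''(\nu)(Z^2-1)$, and a remainder of length at most $C\gamma(\nu)S^{3/2}|Z|^3e^{8\sqrt S|Z|}$. All the weights $e^{\psi_i(t)}$ lie between the two values $\exp(\pm(2|\nu|+2\sqrt S|Z|))$. In Gaussian $L^2$ with either weight $e^{\pm2\sqrt S|Z|}$, the distance from $Z^2-1$ to the affine functions tends to $\sqrt2$ as $S\to0$. By the triangle inequality, uniformly in $\nu$ as $S\to0$,
\begin{equation}\label{eq:R}
e^{-|\nu|}\big(|\mu''(\nu)|-o(1)\gamma(\nu)\big)\le\frac{2\sqrt R}{S}\le e^{|\nu|}\big(|\mu''(\nu)|+o(1)\gamma(\nu)\big).
\end{equation}

\emph{Conclusion.} If also $\nu\to0$, then \eqref{eq:gamma} gives $\gamma(\nu)\le C\sqrt{U+H}$ and $|\mu''(\nu)|=\sqrt U+o(\sqrt{U+H})$. So $R=\frac14US^2+o(1)(U+H)S^2$. With \eqref{eq:Jlocal}, this proves (a).

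For (b), let $S\le1/H$ with $H$ large. By \eqref{eq:Jlower}, $\sqrt{VS}\le C\sqrt J+Ce^{C|\nu|}$. By \eqref{eq:gamma},
\[
|\mu''(\nu)|-o(1)\gamma(\nu)\ge\tfrac12\gamma(\nu)-Ce^{4|\nu|}\sqrt H\ge\tfrac12e^{-8|\nu|}\sqrt U-Ce^{4|\nu|}\sqrt H.
\]
Then \eqref{eq:R} gives $S\sqrt U\le Ce^{C|\nu|}(1+\sqrt R)$. Square the two bounds and add $HS\le1$.\qed

\subsection{Recovery of the latent means}\label{app:mean}

We prove Theorem~\ref{thm:funnel}(iii). Let $d_i=\mu_i(\tau)-a_i-b_i\tau$ be the residuals of the minimizer in Lemma~\ref{lem:profile}. The normal equations give $\E_q[e^{\psi_i}d_i]=0$. By the Cauchy--Schwarz inequality,
\[
(\E_qd_i)^2=\big(\E_q[(1-e^{\psi_i})d_i]\big)^2\le4\,\E_q[\sinh^2\tau]\;\E_q[e^{\psi_i}d_i^2].
\]
By part (i) and Lemma~\ref{lem:penalty}(a), $\E_q\sinh^2\tau\to0$ and $R$ is bounded. Summing over $i$ gives $|\E_qz-\E_q\mu(\tau)|\to0$.

Let $\delta=\sqrt U/H$, $h=\sqrt H(\tau-\hat\tau)$ and $x=z-\mu(\hat\tau)-\mu'(\hat\tau)(\tau-\hat\tau)$. By \eqref{eq:gamma}, the conditional mean $r(h)$ of $x$ under $p$ satisfies
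\[
\Big|r(h)-\frac{\mu''(0)}{2H}h^2\Big|\le o(1)(1+\delta)(1+|h|^3)e^{C|h|/\sqrt H}.
\]
Lemma~\ref{lem:marginal} and part (i) show that $\E_ph\to0$, $\E_qh\to0$ and, with errors measured in Euclidean norm,
\[
\E_px=\frac{\mu''(0)}{2H}+o(1+\delta),\qquad\E_qx=HS_*\,\frac{\mu''(0)}{2H}+o(1+\delta).
\]
Also $\E_pe^{-\psi_i}\to1$ uniformly in $i$. If $\delta\to0$, then both means vanish and $\|\Cov_p(h,x)-I\|\to0$. Hence $\err(q)\to0$.

Suppose instead that $\delta\ge\delta_0>0$ along a subsequence. The component of $x$ in the direction of $\mu''(0)$ has posterior variance $(1+o(1))(1+\delta^2/2)$. Therefore
\begin{equation}\label{eq:errlower}
\err(q)\ge\frac{\delta\,(1-HS_*)}{2\sqrt{1+\delta^2/2}}-o(1).
\end{equation}
The definition of $S_*$ gives $HS_*+\delta^2(HS_*)^2\le1$, and so $1-HS_*\ge\min(1/2,\delta^2/4)$. Thus $\err(q)$ is eventually bounded below by a positive constant that depends only on $\delta_0$.\qed

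\end{document}
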